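# Understanding the Effective Dimension of Differentially Private Range Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical methods for private histograms lose most of their advantage as the dimension $d$ of the data grows. We ask how much of this loss is forced by privacy itself. We fix a family of ranges, draw the parameters of a query uniformly from a box, and study the mean squared error (MSE) on $N$ bins for $\epsilon\le 1$. The family has an *effective dimension* $k\le d$, where $k-1$ counts the independent ways in which the border of a range can be turned about one of its points.

For families defined by smooth, transversal inequalities that satisfy a constant-rank condition, we show that the optimal MSE on worst-case or random bins is $N^{1-1/k}/\epsilon^2$ up to logarithmic factors. For a single inequality with $k\ge2$, this holds up to a constant factor. The upper bound satisfies pure differential privacy, and the lower bound allows $\delta\le\epsilon/30$. If such a family involves all $d\ge 2$ attributes, the best hierarchy of Laplace counts has MSE $\Theta(N^{1-1/d}/\epsilon^2)$, even when it is grown adaptively. Hierarchies are therefore optimal for these families exactly when $k=d$. For semialgebraic families, with no smoothness or rank assumption, we prove a dichotomy: on random bins, the optimal MSE is either polylogarithmic in $N$ or $\Omega(\sqrt N)$.

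## 1. INTRODUCTION

A private histogram is useful to the extent that it answers range queries accurately. The flat method adds Laplace noise to each of the $N$ bins [9], and its MSE is linear in $N$. The hierarchical method of Hay et al. [13] also measures the nodes of a tree over the bins. In one dimension its MSE is $O(\log^3N)$, which is now known to be optimal [12].

Qardaji, Yang and Li [20] examined what becomes of this gain in $d$ dimensions. They divide a query into an interior, which coarse nodes can answer, and a border, which needs the leaves. The border dominates, and they estimate the MSE of a regular hierarchy to be about $N^{1-1/d}$.

It is not clear from this argument when the border is an obstacle to trees only, and when it is an obstacle to privacy. Both cases occur. For axis-parallel boxes, products of one-dimensional structures have polylogarithmic error [5, 24]. For halfspaces, no private method beats $N^{1-1/d}$ [17]. The two kinds of range have borders of the same size, and both are flat. For other shapes, the general geometric bound has been $O(N^{1-1/D})$, where $D$ is the shatter exponent, typically the number of parameters of a query [17]. It is not tight in general.

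In this paper, we identify the property of the border that sets the error. Hold a point fixed, move the query so that the point stays on its border, and watch the normal direction at that point. If this direction has $k-1$ degrees of freedom, we say that the family has effective dimension $k$. The face of an axis-parallel box cannot turn, so $k=1$. A halfspace can turn freely, so $k=d$.

Our main result is that the law $N^{1-1/d}$ describes the best possible method once $d$ is replaced by $k$. We give an $\epsilon$-differentially private method with MSE $N^{1-1/k}/\epsilon^2$, up to logarithmic factors, on any $N$ bins. It applies to *regular* families, whose borders are smooth, meet transversally, and satisfy a constant-rank condition. The matching lower bound holds on random bins and needs only one smooth piece of border.

We also show that hierarchies cannot exploit a small $k$. Suppose that the family is smooth and involves all $d\ge2$ attributes. Then no tree of Laplace counts improves on $N^{1-1/d}$ on the grid or on random bins, whatever its shape, budget allocation or inference. Table 1 gives examples.

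Lastly, we drop smoothness and consider all semialgebraic families. Either a product of binary hierarchies on derived attributes gives polylogarithmic error for almost every placement of the bins, or every private method has error $\Omega(\sqrt N)$ on random bins.

| Records | Query | $d$ | $k$ | Best hierarchy | Best method |
|---|---|---|---|---|---|
| points | axis-parallel box | $d$ | $1$ | $N^{1-1/d}$ | polylogarithmic |
| points | disc in two attributes, intervals in the rest | $d$ | $2$ | $N^{1-1/d}$ | $N^{1/2}$, up to logarithms |
| points | halfspace, ball, or rotated box | $d$ | $d$ | $N^{1-1/d}$ | $N^{1-1/d}$ |
| ellipses | meets a given ellipse | $5$ | $2$ | $N^{4/5}$ | $N^{1/2}$ |
| linear trajectories in $\mathbb R^3$ | passes near a given trajectory | $6$ | $4$ | $N^{5/6}$ | $N^{3/4}$ |
| symmetric $j\times j$ matrices | dominates a given matrix | $\binom{j+1}2$ | $j$ | $N^{1-1/d}$ | $N^{1-1/j}$ |

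*Table 1: Order of $\epsilon^2\cdot$MSE on random bins, for $d,j\ge2$ and the nondegenerate parameter ranges of Section 2.4. The flat method has order $N$ in every row.*

Section 2 sets up the problem, and Section 3 treats flat and hierarchical methods. Sections 4 and 5 prove the upper and lower bounds. Section 6 draws the consequences, Section 7 reviews related work, and Section 8 concludes.

## 2. PROBLEM DEFINITION

### 2.1 Differential Privacy

Two datasets are neighbors when they differ by the addition of one record.

**DEFINITION 1** ([9]). *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. It is $\epsilon$-DP if $\delta=0$.*

Privacy budgets add under composition. Throughout, $0<\epsilon\le1$.

### 2.2 Queries and Error

Records lie in $X=[0,1]^d$, and queries are described by parameters in $Y=[0,1]^m$. Other boxes can be rescaled to these. A *query family* is a measurable function $A:X\times Y\to\{0,1\}$, where $A(x,y)=1$ means that query $y$ counts record $x$. We write $a_x=A(x,\cdot)\in L^2(Y)$.

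The bins are $N$ public points of $X$, and bin $x$ holds a private count $c_x$. A method $\mathcal M$ publishes a function on $Y$. As in [20], all queries are equally likely, so the MSE is

$$\mathsf V_{\mathsf{Avg}}[\mathcal M]=\sup_c\ \mathbb E\,\Big\|\mathcal M(c)-\sum_x c_xa_x\Big\|^2_{L^2(Y)} .$$

The *grid* consists of the centers of $N=n^d$ equal cubes. *Random bins* are independent uniform points of $X$, and statements about them hold with probability at least $0.99$. We take $N$ large. All implied constants depend only on the family. "Smooth" means $C^\infty$.

### 2.3 The Effective Dimension

Let $F$ be smooth, and let $(x,y)$ be a zero of $F$ with $\nabla_xF\ne0$ and $\nabla_yF\neq0$. Define

$$k_F(x,y)=1+\operatorname{rank}\Big(\partial_x\partial_yF\ \text{ restricted to }\ (\nabla_xF)^\perp\times(\nabla_yF)^\perp\Big).$$

The rank here is that of the map sending $y$ to the direction of $\nabla_xF$, as $y$ moves in $\{F(x,\cdot)=0\}$. It does not change when $F$ is multiplied by a nonvanishing function. Clearly $k_F\le\min(d,m)$.

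**DEFINITION 2.** *An interior point of $X\times Y$ is a* border point *if it is such a zero of some $F$, and $A=\mathbf 1[F>0]$ near it wherever $F\ne0$. The* effective dimension *$k$ of the family is the maximum of $k_F$ over its border points.*

**DEFINITION 3.** *Consider a family that has a border point.*

- *It is* smooth *if $A$ is a Boolean function of $s$ predicates $\mathbf 1[F_i>0]$ with the following property. On a neighborhood of $X\times Y$, each $F_i$ is smooth, and the $F_i$ that vanish at any one point have nonzero $x$-gradients and linearly independent $y$-gradients there.*
- *It is* regular *if it is smooth and, in addition, either $k=\min(d,m)$, or each $k_{F_i}$ is locally constant and at most $k$ on the zero set of $F_i$.*
- *It is* full *if some $x$ belongs to $d$ border points whose normals $\nabla_xF$ are linearly independent.*

Fullness is what we mean by involving all attributes. We will use two elementary facts.

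**FACT 1** (Local coordinates). *Move a zero of $F$ as above to the origin. After permuting and reflecting coordinates, we can write $y=(y_1,\eta)$, $\eta=(w,v)$ and $x=(z,\xi)$, with $w\in\mathbb R^{k_F-1}$ and $z\in\mathbb R^{k_F}$, so that near the origin:*

1. *$F$ is a positive smooth multiple of $h(x,\eta)-y_1$, for a smooth function $h$;*
2. *the map $\pi(x,\eta)=(h,\nabla_wh)$ has an invertible derivative in $z$.*

*Moreover, at every nearby zero, $k_F$ equals the rank of $x\mapsto(h,\nabla_\eta h)$.*

PROOF. The implicit function theorem gives $h$, and $\nabla_xh\ne0$. For $F=h-y_1$, the bilinear form defining $k_F$ is $\partial_x\partial_\eta h$ on $(\nabla_xh)^\perp\times\mathbb R^{m-1}$. This gives the last claim. Choose $w$ and $z$ from a maximal invertible minor that uses the row $\nabla_xh$. □

**FACT 2** (Borders are thin). *For a smooth family, every $x\in X$, every $I\subseteq\{1,\dots,s\}$ and all $\omega_i>0$,*

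$$\operatorname{vol}\{y\in Y:|F_i(x,y)|\le\omega_i\text{ for all }i\in I\}=O\Big(\prod_{i\in I}\omega_i\Big).$$

*In particular, $\|a_x-a_{x'}\|^2=O(|x-x'|)$.*

PROOF. Near any point of $X\times Y$, the predicates that vanish at the point can be completed to coordinates on $Y$, and the others are bounded away from zero. Compactness gives the first claim. A query that separates $x$ from $x'$ has $|F_i(x,y)|=O(|x-x'|)$ for some $i$, which gives the second. □

### 2.4 Examples

In each example, we choose parameter boxes that contain a border point, and for the first three rows of Table 1 we let every face cross the domain. Those three rows follow directly from the definition, with each face of a box given its own offset parameter. The other rows use one predicate.

**Ellipses.** Take nondegenerate ellipses with support functions $H_x$ and $H_y$, and let $F=\min_{|u|=1}\big(H_x(u)+H_y(-u)\big)$. Near $F=0$ the minimizer $u$ is unique and nondegenerate, so $F$ is smooth there. It can be truncated smoothly elsewhere. For fixed $x$, the normal $\nabla_xF=\nabla_xH_x(u)$ depends only on $u$. Its components for the center equal $u$, and sliding the query around the record turns $u$. Hence $k=2$.

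**Trajectories.** A record is a position and a velocity in $\mathbb R^3$. It is counted if at some time it comes within unit distance of the query trajectory. Assume that relative velocities are nonzero. If the closest approach occurs at time $t$ in direction $u$, the normal is $\pm(u,tu)$. The pair $(u,t)$ varies freely, so $k=4$.

**Matrices.** Let $F=\lambda_{\min}(x-y)$, on boxes where this eigenvalue is simple. The normal is $uu^{T}$, and the unit eigenvector $u$ varies freely. Hence $k=j$.

In each case the rank is constant and the normals span $\mathbb R^d$, so the family is regular and full.

## 3. FLAT AND HIERARCHICAL METHODS

### 3.1 The Flat Method

The flat method has MSE $\frac2{\epsilon^2}\sum_x\|a_x\|^2$. Near a border point, $\|a_x\|$ is bounded below. The MSE is therefore $\Theta(N/\epsilon^2)$ on the grid and on random bins.

### 3.2 Hierarchical Methods

A *hierarchical method* makes finitely many measurements. Each is the count of a set of bins plus independent noise $\mathsf{Lap}(1/\epsilon_i)$. The sets and the budgets $\epsilon_i$ may depend on earlier noisy answers. In every run, any two measured sets must be nested or disjoint, and the budgets of the sets containing any one bin must sum to at most $\epsilon$. Queries are answered by an arbitrary function of the transcript.

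This covers every branching factor, every budget allocation, constrained inference, and trees refined according to noisy counts.

**PROPOSITION 3.** *For a smooth family with $d\ge2$, some hierarchical method has MSE $O(N^{1-1/d}/\epsilon^2)$ on any $N$ bins. If the family is also full, every hierarchical method has MSE $\Omega(N^{1-1/d}/\epsilon^2)$ on the grid and on random bins.*

PROOF. *Upper bound.* This is the quadtree with uneven budgets [7]. Let $2^{Jd}\le N<2^{(J+1)d}$. Levels $0,\dots,J$ consist of the dyadic cubes, and level $J+1$ consists of the bins. For a node $u$, let $\Delta_u=a_x-a_{x'}$, where $x$ is the center of $u$ and $x'$ is the center of its parent. For the root, omit $a_{x'}$.

By telescoping, the true answer is $\sum_u\mathrm{count}(u)\Delta_u$. We replace the counts by noisy ones, with budget $\epsilon/(2(J+2-j)^2)$ at level $j$. That level has at most $2^{jd}$ nodes, each with $\|\Delta_u\|^2=O(2^{-j})$ by Fact 2. The MSE is

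$$O\Big(\epsilon^{-2}\sum_{j\le J+1}2^{j(d-1)}(J+2-j)^4\Big)=O(N^{1-1/d}/\epsilon^2).$$

*Lower bound.* Take the $d$ border points given by fullness, and their functions $h$ from Fact 1. For $x,x'$ in a small cube, one of these functions satisfies $|h(x,\eta)-h(x',\eta)|=\Omega(|x-x'|)$ for all small $\eta$. So a random query separates $x$ from $x'$ with probability $\Omega(|x-x'|)$. On the grid or on random bins, we can mark $N'=\Omega(N)$ bins in this cube with pairwise distances $\Omega(N^{-1/d})$.

Let $\mu=\lceil1/\epsilon\rceil$. Give the marked bins independent counts, uniform on $\{0,\dots,40\mu-1\}$, and leave the other bins empty.

Fix a transcript. Its measured sets, with the singletons and the whole domain, form a tree. Pair the marked bins from the bottom up, letting each node pass at most one unpaired bin to its parent. Then every measured set splits at most one pair.

Condition further on the sum of each pair, and on the count of the unpaired bin if there is one. Up to a factor independent of the data, the likelihood of the transcript is a product of Laplace densities. Each density now depends on at most one pair, so the pairs are conditionally independent. Within a pair, the first count ranges over an interval of integers, and consecutive values have probability ratio at most $e^{2\epsilon}$.

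Call a pair *good* if this interval has at least $2\mu+1$ points. For each value $i$ in such an interval, one of $i\pm\mu$ is also in it, with at least $e^{-4}$ times the probability of $i$. One of these two values is at least $\mu/2$ from the mean. The conditional variance is therefore $\Omega(\mu^2)$.

A pair is good if both of its counts lie in $[\mu,39\mu-1]$. The expected number of good pairs is thus at least $(N'-1)/2-N'/20$. The conditional variance of a query is the sum of the variances of the pairs that it separates. Averaging over queries gives MSE $\Omega(N'\cdot N^{-1/d}\mu^2)$. □

The exponent found in [20] is thus the right one for all hierarchies, and it is insensitive to the shape of the ranges.

## 4. A METHOD MATCHED TO THE BORDER

In this section the family is regular. We keep the division of a query into interior and border. Flat noise on a border of width $\omega$ costs about $N\omega$. A quadtree pays $\omega^{-(d-1)}$ for the interior, and we show that correlated noise needs to pay only about $\omega^{-(k-1)}$. The two costs balance at $\omega=N^{-1/k}$.

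### 4.1 The Structure of One Predicate

The first step is to show that a record acts on a predicate only through a function of at most $k-1$ variables.

**PROPOSITION 4.** *Fix a zero of a predicate $F$ of a regular family. After possibly exchanging the roles of $x$ and $y$, there are $r\le k-1$ and smooth functions $f(x,t)$ and $g(y,t,p)$, with $(t,p)$ in a small ball of $\mathbb R^r\times\mathbb R^r$, such that for $(x,y)$ near the zero:*

1. *$\partial_t\partial_pg$ is invertible;*
2. *$f-g$ has exactly one critical point in $(t,p)$, and it is nondegenerate;*
3. *the critical value $\Phi(x,y)$ is a positive smooth multiple of $F(x,y)$.*

PROOF. Use the coordinates of Fact 1. If $k=m$, take $f=h(x,t)$ and $g=y_1+p\cdot(t-\eta)$. The critical point has $t=\eta$, so $\Phi=h-y_1$. If $k=d$, exchange $x$ and $y$ and do the same.

Otherwise $k_F$ is locally constant, and we put $r=k_F-1$. For fixed $\eta$, use $(\pi,\xi)$ as coordinates for $x$. The map $x\mapsto(\pi,\nabla_vh)$ has rank $k_F$ everywhere, so $\nabla_vh$ does not depend on $\xi$. Hence all the functions $h(x,\cdot)$ solve one differential equation,

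$$\nabla_vh=H(\eta,h,\nabla_wh).\tag{1}$$

*Construction.* Let $p^0=\nabla_wh(0,0)$. For $y$ near $0$ and $p$ near $p^0$, let $\bar x(y,p)$ be the unique nearby point with $\xi=0$ and $\pi(\bar x,\eta)=(y_1,p)$. Define

$$f(x,t)=h\big(x,(t,0)\big),\qquad g(y,t,p)=h\big(\bar x(y,p),(t,0)\big).$$

When $\eta=0$ and $t=0$, we have $g=y_1$ and $\nabla_tg=p$. So for $x=0$ and $y=0$, the point $(t,p)=(0,p^0)$ is critical, with $\partial_t\partial_pg=I$ and $\partial_p^2g=0$. The Hessian there is invertible, and the implicit function theorem gives (1) and (2) of the statement. We also get $\partial_{y_1}\Phi=-1$ at the origin. For (3), it therefore suffices to show that $\Phi=0$ whenever $y_1=h(x,\eta)$.

*The critical value vanishes on the border.* Fix such a pair $(x,y)$, with $\eta=(w^*,v^*)$, and let $p=\nabla_wh(x,\eta)$. For $0\le\tau\le1$, put

$$U_1(\tau,w)=h\big(x,(w,\tau v^*)\big),\qquad U_2(\tau,w)=h\big(\bar x(y,p),(w,\tau v^*)\big).$$

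By Equation (1), both functions solve $\partial_\tau U=\Gamma(\tau,w,U,\nabla_wU)$, where $\Gamma(\tau,w,U,q)=v^*\cdot H((w,\tau v^*),U,q)$. At $(1,w^*)$, both have value $y_1$ and gradient $p$.

For a solution $U$, write $q=\nabla_wU$ and follow the curve $\dot w=-\Gamma_q$. Along it,

$$\dot U=\Gamma-q\cdot\Gamma_q,\qquad \dot q=\Gamma_w+\Gamma_Uq .$$

These equations form a closed system for $(w,U,q)$. Hence the curves for $U_1$ and $U_2$ through $(1,w^*)$ coincide, and the two functions have equal values and gradients along this curve. Its speed is $O(|v^*|)$, so it reaches $\tau=0$ at a point $t$ near $0$. At $(t,p)$ we thus have $f=g$ and $\nabla_tf=\nabla_tg$.

It remains to check the derivative in $p$. Let $W=\partial U_2/\partial p_i$, with $y$ held fixed. Differentiating the equation for $U_2$ gives $\partial_\tau W=\Gamma_UW+\Gamma_q\cdot\nabla_wW$, so $\dot W=\Gamma_UW$ along the curve. Since $U_2(1,w^*)=y_1$ for every $p$, we have $W(1,w^*)=0$. Hence $W(0,t)=0$, which says that $\partial_{p_i}g=0$. So $(t,p)$ is the critical point, and $\Phi=0$. □

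When $r=0$ there are no variables $t,p$, and the proposition says that $\Phi=f(x)-g(y)$.

### 4.2 Interior and Border

For a function $K(x,y)$, let $\gamma(K)$ be the infimum of $\sup_x|u_x|\cdot\sup_y|v_y|$ over all representations $K(x,y)=\langle u_x,v_y\rangle$ in a Hilbert space. This is the factorization norm $\gamma_2$ [10]. We use the following standard properties.

- It is symmetric in $x$ and $y$, and countably subadditive.
- It satisfies $\gamma(KK')\le\gamma(K)\gamma(K')$ for pointwise products.
- The indicator of a product set has norm at most $1$.
- On a box, the norm of a smooth function is bounded in terms of its derivatives up to order $d+m+1$ on a slightly larger box. To see this, cut the function off and expand it in a Fourier series.

We also need two classical estimates.

**FACT 5.** *Let $f,g,\Phi$ be as in Proposition 4. Let $\chi_1(t)\chi_2(p)$ be a smooth cutoff supported in the ball and equal to $1$ near the critical point. The following hold uniformly for $(x,y)$ in a small box and $\lambda\ge1$.*

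*(a) (Stationary phase; [14, Theorem 7.7.5], [22, Section 1.1].) We have*

$$\lambda^r\iint e^{i\lambda(f-g)}\chi_1\chi_2\,dt\,dp=e^{i\lambda\Phi(x,y)}\alpha_\lambda(x,y),$$

*where each derivative of $\alpha_\lambda$ in $(x,y)$ is $O(1)$, and $|\alpha_\lambda|=\Omega(1)$ for large $\lambda$.*

*(b) (Hörmander's estimate; [22, Theorem 2.1.1].) Because $\partial_t\partial_pg$ is invertible, the operator on $L^2(\mathbb R^r)$ with kernel $e^{-i\lambda g(y,t,p)}\chi_1(t)\chi_2(p)$ has norm $O(\lambda^{-r/2})$.*

**PROPOSITION 6.** *For each predicate $F$ of a regular family, we can write $\mathbf 1[F>0]=\sum_{j\ge0}D_j$ wherever $F\ne0$. Here $|D_j|\le1$, the function $D_j$ vanishes unless $|F|=O(2^{-j})$, and $\gamma(D_j)=O(2^{j(k-1)/2})$.*

PROOF. By compactness, $X\times Y$ can be partitioned into finitely many products of small cubes, on each of which either $F$ has no zero or Fact 5 applies. It suffices to treat one product of the second kind. We may assume $|\Phi|\le1$ on it.

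We first show that, for all real $\lambda$,

$$\gamma(e^{i\lambda\Phi})=O\big((1+|\lambda|)^{r/2}\big).\tag{2}$$

For $r=0$ the function is a product, and for bounded $\lambda$ its derivatives are bounded. By conjugation, we may take $\lambda$ large and positive. The left side of Fact 5(a) equals $\int u_x(t)v_y(t)\,dt$ over the support of $\chi_1$, where

$$u_x(t)=e^{i\lambda f(x,t)},\qquad v_y(t)=\lambda^r\chi_1(t)\int e^{-i\lambda g(y,t,p)}\chi_2(p)\,dp .$$

We have $\|u_x\|=O(1)$, and $\|v_y\|=O(\lambda^{r/2})$ by Fact 5(b). The derivatives of $1/\alpha_\lambda$ are bounded, so $\gamma(1/\alpha_\lambda)=O(1)$. Multiplying gives (2).

Let $S$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $D_0=S(\Phi)$ and $D_j=S(2^j\Phi)-S(2^{j-1}\Phi)$. Only the bound on $\gamma(D_j)$ for $j\ge1$ needs proof.

The function $\theta\mapsto S(2^j\theta)-S(2^{j-1}\theta)$ is a fixed smooth bump compressed by a factor $2^j$. Its Fourier coefficient of index $\nu$, for period $2\pi$, is $O\big(2^{-j}(1+2^{-j}|\nu|)^{-k-2}\big)$. Substituting $\theta=\Phi$ and summing (2) over $\nu$ gives $\gamma(D_j)=O(2^{jr/2})$. □

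Set $s'=s-1$ if $k\ge2$, and $s'=s$ if $k=1$.

**PROPOSITION 7.** *For a regular family and each integer $L\ge0$, there is a decomposition $A=A^{\rm int}+A^{\rm bor}$ with*

$$\gamma(A^{\rm int})=O\big((L+1)^{s'}2^{L(k-1)/2}\big),\qquad \sup_x\|A^{\rm bor}(x,\cdot)\|=O\big((L+1)^{s'}2^{-L/2}\big).$$

*Consequently, for any set of bins, there is a subspace $V_L\subset L^2(Y)$ of dimension at most $2^{Lk}$ that is within distance $\rho_L=O\big((L+1)^{s'}2^{-L/2}\big)$ of $a_x$ for every bin $x$.*

PROOF. Write $A$ as a multilinear polynomial in the predicates, and expand each predicate by Proposition 6. Let $E_l$ collect the products whose indices $j$ sum to $l$. There are $O((l+1)^{s-1})$ such products. Each has $\gamma=O(2^{l(k-1)/2})$. For every $x$, each has $L^2(Y)$ norm $O(2^{-l/2})$, by Fact 2. Also, for every $x$, we have $A=\sum_lE_l$ for almost all $y$. Take $A^{\rm int}=\sum_{l\le L}E_l$.

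Now write $A^{\rm int}(x,y)=\langle u_x,v_y\rangle$ with $|u_x|\le1$ and $|v_y|\le2\gamma(A^{\rm int})$. We may take the space to be real, and to be the span of the $u_x$ over the bins. The map $u\mapsto\langle u,v_{(\cdot)}\rangle$ into $L^2(Y)$ has Hilbert–Schmidt norm at most $2\gamma(A^{\rm int})$. Its singular values after the first $2^{Lk}$ are therefore at most $2\gamma(A^{\rm int})2^{-Lk/2}$. Let $V_L$ be spanned by its first $2^{Lk}$ left singular vectors. □

### 4.3 Adding Noise

Gaussian noise would now give approximate privacy. For pure privacy, we add a sparse Laplace perturbation to it. The next proposition is a special case of Zou's smoothing principle [25], and we include the short proof.

**PROPOSITION 8.** *Let $u_x$ be $N$ vectors of norm at most $1$ in a Euclidean space, and let $0<p\le1/2$. Take independent variables $Z$ (a standard Gaussian vector), $b_x\sim\mathrm{Bernoulli}(p)$ and $\ell_x\sim\mathsf{Lap}(1)$. For some $\sigma=O(\sqrt{\log(1/p)}/\epsilon)$, releasing*

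$$\sum_xc_xu_x+\sigma\Big(Z+\sum_xb_x\ell_xu_x\Big)$$

*is $\epsilon$-DP. If the dimension is at most $K$ and $p=K/(2K+N)$, the expected squared error is $O\big(K\log(2+N/K)/\epsilon^2\big)$.*

PROOF. Suppose that the neighbors differ in bin $x$, with $u_x\ne0$. Condition on all noise except $b_x\ell_x$ and the component of $Z$ along $u_x$. Since $|u_x|\le1$, the output is a randomized function of $c_x+\sigma(Z_1+b_x\ell_x)$, where $Z_1$ is a standard normal variable.

Let $\phi$ be the normal density, and let $\bar\phi$ be its convolution with the Laplace density. Then $|\bar\phi'|\le\bar\phi$ and $\bar\phi(\theta)\ge e^{-|\theta|}/6$. The density $q=(1-p)\phi+p\bar\phi$ of $Z_1+b_x\ell_x$ therefore satisfies

$$\frac{|q'(\theta)|}{q(\theta)}\le1+\min\Big\{|\theta|,\ \frac{6|\theta|e^{|\theta|}\phi(\theta)}{p}\Big\}=O\big(\sqrt{\log(1/p)}\big).$$

This proves privacy. The expected squared error is at most $\sigma^2(K+2pN)\le3K\sigma^2$. □

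**THEOREM 9.** *For a regular family and any $N$ bins, there is an $\epsilon$-DP method with MSE*

$$O\big(N^{1-1/k}(\log N)^{2s-2}/\epsilon^2\big)\ \text{ if }k\ge2,\qquad(\log N)^{O(1)}/\epsilon^2\ \text{ if }k=1.$$

PROOF. Let $2^{Jk}\le N<2^{(J+1)k}$. Put $W_L=V_0+\dots+V_L$, with $W_{-1}=0$ and $\rho_{-1}=1$. Decompose each $a_x$ orthogonally into components in $W_L\cap W_{L-1}^\perp$, for $0\le L\le J$, and a remainder in $W_J^\perp$.

The remainders have norm at most $\rho_J$. We answer this part by the flat method with budget $\epsilon/2$, at a cost of $8N\rho_J^2/\epsilon^2$.

At level $L$, the components have norm at most $\rho_{L-1}$ and lie in a space of dimension at most $2^{Lk}$. We rescale them and apply Proposition 8 with budget $\epsilon/(4(J+1-L)^2)$. All the budgets sum to less than $\epsilon$. The errors are orthogonal, so the MSE is

$$O\Big(\frac{(J+1)^{2s'}}{\epsilon^2}\Big[N2^{-J}+\sum_{L\le J}2^{L(k-1)}(J+1-L)^5\Big]\Big).$$

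The bracket is $O(N^{1-1/k})$ for $k\ge2$, and $O(\log^6N)$ for $k=1$. □

The result is still a multilevel method, with nested subspaces in place of nested partitions. The local coordinates are needed only in the analysis. Given the inner products $\langle a_x,a_{x'}\rangle$, one can minimize $\max_x\langle a_x,(I-\Pi)a_x\rangle$ over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le2^{Lk}$, which is a semidefinite program. The eigenvectors of $\Pi$ with eigenvalue above $1/2$ then serve as $V_L$, at the cost of a factor $2$ in the dimension and in $\rho_L^2$.

## 5. A LOWER BOUND FOR ALL METHODS

We apply a filter that removes the interior of each range and keeps a border of width $\omega$. For a suitable $\omega$, the filtered functions are nearly orthogonal. We first show that this forces error.

**PROPOSITION 10.** *Let $T$ be a linear operator on $L^2(Y)$ of norm $O(1)$. For some $N'$ of the bins, let $G(x,x')=\langle Ta_x,Ta_{x'}\rangle$. Suppose that $G(x,x)=\kappa$ for each of them, and that*

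$$\sum_{x\ne x'}G(x,x')^2\le N'\kappa^2/100.\tag{3}$$

*Then every $(\epsilon,\delta)$-DP method with $\delta\le\epsilon/30$ has MSE $\Omega(N'\kappa/\epsilon^2)$ on some dataset of at most $N'/\epsilon$ records.*

PROOF. Let $\mu=\lfloor1/\epsilon\rfloor$. Give these bins counts $\mu\beta_x$, where the $\beta_x$ are independent fair bits, and leave the other bins empty. Let $\mathcal O$ be the output, and let $\Sigma=\mathbb E\operatorname{Cov}(\beta\mid\mathcal O)$, so that $\Sigma\preceq I/4$. The posterior mean is the best estimator, and $T$ is bounded. The MSE is therefore $\Omega(\mu^2\operatorname{tr}(\Sigma G))$.

By group privacy, each bit is protected with parameters $(1,0.1)$. Even given the other bits, any guess of it is wrong with probability at least $0.9/(1+e)$. The binary entropy of $q$ is at least $2\ln2\cdot\min(q,1-q)$, so the conditional entropy of the bit is at least $1/3$ nats. By the chain rule, $\beta$ has entropy at least $N'/3$ given $\mathcal O$.

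Add an independent uniform point of $[0,1]^{N'}$ to $\beta$. The sum has differential entropy at least $N'/3$ given $\mathcal O$. Gaussians maximize entropy for a given covariance, so the eigenvalues $\lambda_i$ of $\Sigma$ satisfy

$$\frac{N'}3\le\sum_i\frac12\ln\Big(2\pi e\Big(\lambda_i+\frac1{12}\Big)\Big).$$

Every term is below $0.87$, and a term with $\lambda_i\le0.01$ is below $0.24$. Hence at least $0.14N'$ eigenvalues of $\Sigma$ exceed $0.01$.

By (3), at most $0.04N'$ eigenvalues of $G$ are below $\kappa/2$. The spans of the large eigenvectors of $\Sigma$ and of $G$ thus meet in dimension at least $0.1N'$. This gives $\operatorname{tr}(\Sigma G)\ge0.1N'\cdot0.01\cdot\kappa/2$. □

**THEOREM 11.** *Suppose that a family has a border point with $k_F=k$, and let $\delta\le\epsilon/30$. Then every $(\epsilon,\delta)$-DP method has MSE $\Omega(N^{1-1/k}/\epsilon^2)$ on random bins, and $\Omega(n^{k-1}/\epsilon^2)$ on the grid. Datasets of at most $N/\epsilon$ records suffice.*

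PROOF. Use the coordinates of Fact 1, and let $x$ range over a small box $U$ around the origin. Fix a small $\tau>0$ and a nonzero smooth cutoff $\chi(\eta)$ of small support, so that $|h|\le\tau/2$ on $U\times\operatorname{supp}\chi$. Let $\psi\ne0$ be the $(k+1)$-st derivative of a smooth function supported in $[-1,1]$.

*The filter.* For $0<\omega<\tau/2$, define

$$(Ta)(y)=-\chi(\eta)\,\mathbf 1[|y_1|\le\tau]\int a(y_1-\omega\theta,\eta)\,\psi'(\theta)\,d\theta .$$

Its norm is bounded independently of $\omega$. Locally $a_x=\mathbf 1[y_1<h]$, so $Ta_x=\chi(\eta)\,\psi\big((y_1-h(x,\eta))/\omega\big)$. With $R$ the autocorrelation of $\psi$, we get

$$G(x,x')=\omega\int\chi(\eta)^2R\Big(\frac{h(x,\eta)-h(x',\eta)}\omega\Big)d\eta .$$

In particular, $\kappa=G(x,x)$ is a fixed positive multiple of $\omega$.

*Decay within a slice.* We claim that if $x=(z,\xi)$ and $x'=(z',\xi)$ share the same $\xi$, then

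$$|G(x,x')|=O\Big(\omega\big(1+|z-z'|/\omega\big)^{-k-1}\Big).\tag{4}$$

Put $\Lambda=|z-z'|/\omega$. We may assume that $\Lambda$ is large. Let $\varphi(\eta)=(h(x,\eta)-h(x',\eta))/|z-z'|$. Each derivative of $\varphi$ is bounded. The map $\pi$ is bi-Lipschitz in $z$, so $|\varphi|+|\nabla_w\varphi|\ge c$ for a constant $c>0$.

The function $R$ has $k+1$ successive antiderivatives supported in $[-2,2]$. Where $|\Lambda\varphi|\le2$, we have $|\nabla_w\varphi|\ge c/2$. (For $k=1$ this set is empty.) If $\bar R$ is one of these antiderivatives, then

$$\bar R'(\Lambda\varphi)=\frac{\nabla_w\varphi}{\Lambda|\nabla_w\varphi|^2}\cdot\nabla_w\big[\bar R(\Lambda\varphi)\big].$$

Integrating by parts $k+1$ times gains a factor $\Lambda^{-k-1}$, which proves (4).

*The grid.* One slice of the grid inside $U$ has $N'=\Omega(n^k)$ points, with spacing $1/n$. Take $\omega=c'/n$ for a small constant $c'$. Summing (4) over the slice gives, for every $x$ in it,

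$$\sum_{x'\ne x}|G(x,x')|\le\kappa/10.\tag{5}$$

This implies (3), and Proposition 10 gives the bound for the grid.

*Random bins.* By (4) and Schur's test, the map $b\mapsto\int b(z)\,Ta_{(z,\xi)}\,dz$ from $L^2(dz)$ to $L^2(Y)$ has norm $O(\omega^{(k+1)/2})$ for each $\xi$. Integrating over $\xi$ gives the same bound on $L^2(U)$. So the positive operator on $L^2(U)$ with kernel $G$ has norm $O(\omega^{k+1})$. Its trace is $O(\omega)$, and hence

$$\iint_{U\times U}G^2=O(\omega^{k+2}).$$

With probability tending to $1$, the box $U$ contains $N'=\Omega(N)$ bins. Take $\omega=c'N^{-1/k}$. The left side of (3) then has expectation $O(N^2\omega^{k+2})=O(c'^kN\omega^2)$. For small $c'$, Markov's inequality gives (3) with the required probability. Proposition 10 yields MSE $\Omega(N\omega/\epsilon^2)$. □

## 6. THE EFFECT OF DIMENSIONALITY

### 6.1 When a Hierarchy is Best

Proposition 3 and Theorems 9 and 11 together give the main result.

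**THEOREM 12.** *Fix a regular family with effective dimension $k$, and let $0\le\delta\le\epsilon/30$.*

1. *On random bins, and for the worst placement of $N$ bins, the optimal MSE under $(\epsilon,\delta)$-DP is $N^{1-1/k}/\epsilon^2$ up to a factor $(\log N)^{O(1)}$. It is $\Theta(N^{1-1/k}/\epsilon^2)$ if $k\ge2$ and either $s=1$ or $k=d$.*
2. *Suppose that the family is also full and $d\ge2$, and consider the grid or random bins. If $k=d$, a quadtree is within a constant factor of the best private method. If $k<d$, every hierarchical method loses a factor of at least $N^{1/k-1/d}/(\log N)^{O(1)}$.*

For regular families, the only possible exponents are thus $0,\frac12,\frac23,\frac34,\dots$. Adding attributes or query parameters leaves the exponent unchanged, unless it gives the border new ways to turn.

### 6.2 Few Records

In high dimensions, there are often far fewer records than bins. The same exponent governs this case.

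**COROLLARY 13.** *Fix a regular family, and let $\delta\le\epsilon/30$. For datasets of at most $M$ records located anywhere in $X$, with $\epsilon M$ large, the optimal MSE is $(\epsilon M)^{1-1/k}/\epsilon^2$ up to a factor $(\log M)^{O(1)}$.*

PROOF. The lower bound is Theorem 11 with $N=\lfloor\epsilon M\rfloor$.

For the upper bound, round the records to a grid of spacing $M^{-2}$, which has $N=M^{2d}$ bins. By Fact 2, this changes the answer by $O(1)$ in $L^2(Y)$. Run the method of Theorem 9 with $2^{Jk}=\Theta(\epsilon M)$. Levels $L\le J$ stay within the claimed bound.

Let $r_x$ be the remainders. In place of the flat method, release their sum by Proposition 8 with $p=1/(2N)$, and let $\zeta$ be the noise. Then $\mathbb E\max_x|\langle\zeta,r_x\rangle|=O(\rho_J^2\log N/\epsilon)$. As in [18], project the result onto $M\cdot\mathrm{conv}(0,r_x)$, which contains the true sum. The error $\zeta'$ after projection satisfies

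$$\|\zeta'\|^2\le\langle\zeta,\zeta'\rangle\le2M\max_x|\langle\zeta,r_x\rangle| .$$

Its expectation is $O(M\rho_J^2\log N/\epsilon)$, which is also within the claimed bound. □

### 6.3 All Semialgebraic Families

A family is *semialgebraic* if it is a Boolean combination of polynomial inequalities in $(x,y)$. Its border may have arbitrary singularities. The gap between the first two exponents survives in this generality. We use standard facts on semialgebraic sets from [4].

**THEOREM 14.** *For every semialgebraic family, exactly one of the following holds.*

1. *For all bins outside a fixed null subset of $X$, some $\epsilon$-DP method that sums Laplace counts has MSE $(\log N)^{O(1)}/\epsilon^2$.*
2. *On random bins, every $(\epsilon,\delta)$-DP method with $\delta\le\epsilon/30$ has MSE $\Omega(\sqrt N/\epsilon^2)$.*

PROOF. The two cases exclude each other. Work in the open cubes, and let $B$ be the set of points with no neighborhood on which $A$ is almost everywhere constant. This set is closed, semialgebraic and null. After changing $A$ on a null set, we may assume that $A$ is locally constant outside $B$. This changes $a_x$ only for a null set of $x$.

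A semialgebraic set of codimension two does not disconnect a ball. So $B$ is the closure of finitely many connected analytic pieces of codimension one. Each piece is Zariski dense in the zero set of an irreducible polynomial $F$. If $F$ involves only $x$ or only $y$, we discard its zeros from $X$ or from $Y$. Otherwise, the generic points of the piece are border points. If one of these has $k_F\ge2$, Theorem 11 gives case 2. Assume from now on that $k_F=1$ at all of them.

*The border is described by comparisons.* The proof of Proposition 4, with $r=0$, shows that part of the piece has the form $f(x)=g(y)$. The functions $f$ and $g$ are nonconstant. They are algebraic, because they arise from $F$ by the implicit function theorem. Let $Q_1(x,\theta)$ and $Q_2(y,\theta)$ be irreducible polynomials with $Q_1(x,f(x))=0$ and $Q_2(y,g(y))=0$.

Their resultant in $\theta$ vanishes on an open part of the piece, and hence on the closure of the whole piece. Discard the null sets of $x$ and of $y$ on which the leading coefficients vanish. Then at every remaining point of $B$, the polynomials $Q_1(x,\cdot)$ and $Q_2(y,\cdot)$ of some piece have a common complex root.

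For fixed $x$, a common root occurs only for a null set of $y$. Indeed, if $Q_2(\cdot,\theta_0)$ vanished identically, irreducibility would make $Q_2$ a polynomial in $\theta$ alone, and $g$ would be constant.

Order the roots lexicographically. For every piece and every pair of roots, list their real parts and their imaginary parts. This gives semialgebraic maps $u(x)$ and $v(y)$ into some $\mathbb R^q$, such that the sign vector of $u(x)-v(y)$ in $\{-,0,+\}^q$ determines whether there is a common root. Call a sign vector *safe* if there is none.

*A product of hierarchies.* In each coordinate $i$, the values of $u_i$ at the bins cut the line into at most $2N+1$ points and open intervals. Build a balanced binary tree over these. Consider the ordered pairs $(I,I')$ of siblings, together with the pairs $(I,I)$ where $I$ is one of the points. The sign of $\theta-\theta'$ is constant on each $I\times I'$. If $\theta$ is the value at a bin, then $(\theta,\theta')$ lies in exactly one of these products.

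Choose one pair in each coordinate, and pull back by $u$ and $v$. This gives sets $U\times V\subset X\times Y$ with constant sign vectors. Each $x$ lies in $O(\log^qN)$ of the sets $U$, and each $y$ lies in $O(\log^qN)$ of the sets $V$.

If the sign vector is safe, then $U\times V$ misses $B$. So $A$ is constant on $U'\times V'$ for all connected components $U'$ of $U$ and $V'$ of $V$. The sets $U$ and $V$ are defined by formulas of bounded size, so they have $O(1)$ components. For every bin $x$ and almost every $y$, we obtain

$$A(x,y)=\sum\mathbf 1[x\in U']\,\mathbf 1[y\in V'],$$

where the sum runs over the safe pairs of components on which $A=1$.

For each term, release the count of $U'$ with Laplace noise of scale $O(\log^qN/\epsilon)$. This is $\epsilon$-DP. A query adds $O(\log^qN)$ of the counts, so the MSE is $O(\log^{3q}N/\epsilon^2)$. □

For planar data, Theorem 14 determines the exponent of every semialgebraic family. By Haussler's packing lemma [16, Lemma 5.14], the functions $a_x$ can be covered by $O(\omega^{-2})$ balls of squared radius $\omega$. Their centers span subspaces as in Proposition 7, with $k=2$ and $s'=0$. The proof of Theorem 9 then shows that the error in case 2 is $\Theta(\sqrt N/\epsilon^2)$.

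### 6.4 Discrepancy

The same estimates settle a question that does not involve privacy.

**COROLLARY 15.** *For a regular family with $s=1$ and $k\ge2$, the largest $L^2$ discrepancy $\min_{\pm}\|\sum_x\pm a_x\|$ of a set of $N$ points is $\Theta(N^{1/2-1/(2k)})$.*

PROOF. For the lower bound, take $N$ points in one slice of a grid with $n=\Theta(N^{1/k})$. By (5), $G\succeq0.9\kappa I$. So every choice of signs has squared norm $\Omega(N/n)$.

For the upper bound, use Proposition 7 with $2^{Lk}=\Theta(N)$, and let $u_x,v_y$ be as in its proof. Any vectors of norm $O(1)$ admit random signs whose signed sum has second moment $O(1)$ in every unit direction [3]. Apply this to the vectors $(u_x,e_x)$, where the $e_x$ form the standard basis of $\mathbb R^N$. Test the sum against $\big(v_y,(A^{\rm bor}(x,y))_x\big)$ and integrate over $y$. The expected squared discrepancy is $O(2^{L(k-1)}+N2^{-L})=O(N^{1-1/k})$. □

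## 7. RELATED WORK

Hay et al. [13] introduced hierarchies with constrained inference, and Cormode et al. [7] adapted them to spatial data with uneven budgets. Our starting point is the analysis of Qardaji, Yang and Li [20], from which we take the error measure and the division into interior and border. Polylogarithmic error for boxes is due to [5, 24]. Tight one-dimensional lower bounds were recently proved in [2, 12]. We do not improve the logarithmic factors for boxes.

The closest work on privacy is that of Muthukrishnan and Nikolov [17]. They prove the shatter-function upper bound under approximate privacy, for arbitrary sets of queries. They match it for halfspaces, using discrepancy lower bounds [1, 6]. For ellipses, their upper bound is $N^{4/5}$, where Theorem 12 gives $\Theta(N^{1/2})$ for uniformly drawn queries. Discrepancy bounds for particular shapes are surveyed in [16]. Euler histograms [11] already use the fact that convex regions can be counted by a structure in the plane that contains them.

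The matrix mechanism [15] and its analyses [10, 18] express the optimal error of a general workload through factorization norms and spectra. They leave the task of evaluating these quantities for a given geometry. Our use of nested subspaces follows [18], and the noise in Proposition 8 comes from [25]. The filter in Section 5 is a smooth form of the finite differencing of Chazelle, Matoušek and Sharir [6]. Arguments based on the information that a private output carries about its input appear in [8].

The rank that defines $k$ comes from harmonic analysis, where full rank is called nonvanishing rotational curvature [23]. Bounds that depend on a rank, and normal forms under constant rank, are classical for Fourier integral operators [14, 21]. Proposition 4 is a normal form of this kind, arranged to give a factorization. Parcet, de la Salle and Tablate [19] proved that a transverse smooth domain has zero curvature, which is our case $k=1$, exactly when it is locally of the form $f(x)>g(y)$. They used this to characterize bounded idempotent Schur multipliers. To our knowledge, the rank has not previously been shown to determine the error of private counting or the discrepancy of a range family.

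## 8. CONCLUSION

For regular query families, we determined the exponent of the optimal MSE on worst-case or random bins. It is $1-1/k$, where $k-1$ is the number of ways in which a border can turn. When the family is full, hierarchies pay $1-1/d$, so they are optimal exactly when the border can turn in every direction. For all semialgebraic families, nothing lies between polylogarithmic error and error of order $\sqrt N$ on random bins.

Several cases remain open. We have not proved the upper bound $N^{1-1/k}$ in general when the rank varies or the border is singular. Our upper bounds concern the average query and do not control the worst one. On the grid with $1<k<d$, we locate the optimum only between $n^{k-1}$ and about $N^{1-1/k}$.
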